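# The Complexity of Local Restricted Nash Equilibria in Factored Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of finding an exact local restricted Nash equilibrium in two-player general-sum games with factored actions. Payoffs are sums of bounded-arity tables written in binary, and each player uses a mixture of product distributions. With enough mixture components, a local equilibrium exists and can be checked in polynomial time. We show that finding one is complete for Ref(PPAD), the class obtained by giving PPAD a satisfiability oracle whose negative answers may be refuted. This holds even when one player has three actions and the other uses three components. The class contains every finite nesting of local search (PLS) and fixed-point computation (PPAD). In the black-box model, it is contained in no finite nesting of PLS, PPAD, PPA and PPP.

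## 1 Introduction

When a model is too large to optimize exactly, machine learning fixes a parametric class and accepts a local optimum within it. Kearns, Mansour, Ng and Singh (n.d.) proposed the same course for games with very many actions. In their *local restricted Nash equilibrium*, no player gains from a sufficiently small change of parameters. Their example is a player whose action has several factors, each randomized independently. For this case they suggest treating each factor as a separate player and computing an ordinary Nash equilibrium.

The proposal raises a basic question. Local optimization is captured by the class PLS (Johnson, Papadimitriou & Yannakakis 1988), and Nash equilibrium by the class PPAD (Daskalakis, Goldberg & Papadimitriou 2009; Chen, Deng & Teng 2009). Is either kind of computation, or some combination of the two, enough to find a local equilibrium?

In this paper we study exact local equilibria of factored games with payoffs written in binary. Product distributions alone do not guarantee existence, but mixtures of polynomially many products do. For such mixtures we prove three results.

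1. Finding a local equilibrium is complete for a class of total search problems that we call Ref(PPAD). Hardness holds with three components, cubic payoffs, and an opponent who has three actions (Theorems 4 and 6).
2. This class contains every finite tower of PLS and PPAD, in which each level may use the level below as a subroutine inside its circuits (Theorem 7).
3. In the black-box model, no finite tower of PLS, PPAD, the parity class PPA and the pigeonhole class PPP contains it (Theorem 8 and Corollary 10).

A separation outside the black-box model would imply P ≠ NP. We make no claim about approximate equilibria of inverse-polynomial accuracy.

Earlier notions of local equilibrium fall in the classical classes. Approximate first-order equilibria are PPAD-complete, even in zero-sum games (Daskalakis, Skoulakis & Zampetakis 2021; Bernasconi & Castiglioni 2026). Avoiding saddle points in optimization and in common-interest games leads to PLS (Kontogiannis, Panageas & Pollatos 2026). Pudlák and Thapen (2012) used local improvements of pure strategies in multi-turn games to characterize theories of bounded arithmetic.

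Our class follows the pattern of counterexample reducibility (Buss & Krajíček 1994; Kołodziejczyk & Thapen 2022; Thapen 2024). Towers of search classes were defined by Ghentiyala and Li (2025), who showed that those built from PLS alone or PPA alone collapse. Theorem 8 shows that, in the black-box model, those built from PLS and PPAD together do not. It starts from known separations between single classes (Morioka 2001; Buresh-Oppenheim & Morioka 2004; Göös et al. 2022); see Kiselev (2026) for separations under randomized reductions.

## 2 Definitions

Fix a constant $d\ge4$. In a *factored game*, each player's action is a tuple of *atomic actions*, each drawn from an explicitly listed set. The payoffs $R(a,b)$ of Player 1 and $C(a,b)$ of Player 2 are sums of tables of rationals. Each table depends on at most $d$ atomic actions.

Let $r$ be the total number of table entries. An entry is selected by a condition on $a$ together with a condition on $b$. Hence there are indicator vectors $\phi(a),\psi(b)\in\{0,1\}^r$ and diagonal matrices $\hat R,\hat C$ with
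$$R(a,b)=\phi(a)^T\hat R\,\psi(b),\qquad C(a,b)=\phi(a)^T\hat C\,\psi(b).$$

Each player is restricted to mixtures of $k$ product distributions. The parameters are the mixture weights and the marginals of each component.

**Definition.** A pair of parameter vectors is a *local restricted Nash equilibrium*, or *local equilibrium*, if each is a local maximizer, not necessarily strict, of its owner's expected payoff when the other is fixed. We call $k$ *adequate* if $k>r$, or if Player 2 has a single atomic action with at most $k$ values. The problem LOCAL NASH is: given a factored game and an adequate $k$ in unary, find a local equilibrium with rational parameters of polynomial length.

Recall that TFNP consists of the search problems that always have a solution checkable in polynomial time. PPAD consists of those reducible to END-OF-LINE, which asks for a second endpoint in a graph of directed paths and cycles described by circuits. PLS consists of those reducible to finding $u$ with $f(g(u))\le f(u)$, for given circuits $f$ and $g$.

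**Definition.** A *witness oracle* is a function $W$ that maps each Boolean circuit $q$ to a satisfying assignment of $q$ or to $\bot$. A *refutation* of $W$ is a pair $(q,w)$ with $q(w)=1$ and $W(q)=\bot$. A TFNP problem is in *Ref(PPAD)* if it has a polynomial-time algorithm of the following kind. The algorithm may query $W$, and may call a solver for END-OF-LINE instances whose circuits have $W$-gates. For every $W$, and whatever solutions the solver returns, it outputs a solution of the problem or a refutation of $W$.

A witness oracle can be used for maximization. Let $f$ be an efficiently computable integer function on an efficiently recognizable set of strings of polynomial length, one of which is known. Binary search on the queries "is there $u$ with $f(u)\ge\theta$?" returns a member $u$ such that any $u'$ with $f(u')>f(u)$ yields a refutation. We call $u$ an *apparent maximizer*.

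We use three published results. Their reductions treat circuits as black boxes, so they hold uniformly in the presence of oracle gates.

**(A)** For PPAD and for PLS, polynomially many adaptive calls can be replaced by one call (Buss & Johnson 2012).

**(B)** Given a circuit for a Lipschitz map $\Phi$ of a cube to itself, finding $x$ with $\|\Phi(x)-x\|_\infty\le\eta$ reduces to END-OF-LINE. Here $\eta$ and the Lipschitz constant are given in binary (Papadimitriou 1994).

**(C)** Let $G=\{z\in\mathbb Z_{\ge0}^3:z_1+z_2+z_3=D\}$, with $D$ in binary, and call $z,z'$ *adjacent* if $\|z-z'\|_2^2=2$. END-OF-LINE reduces to the following problem. Given a circuit for a coloring $\chi:G\to\{1,2,3\}$ with $z_{\chi(z)}>0$ for all $z$, find three pairwise adjacent points of different colors, a *trichromatic triangle* (Chen & Deng 2009).

## 3 Existence of Local Equilibria

Proposition 5 of Kearns et al. asserts that a local equilibrium exists when Player 1 uses a single product distribution and Player 2 is unrestricted. Its proof rules out a gain from changing one factor. However, a small change in two factors can still be profitable.

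**Proposition 1.** *There is a zero-sum game with no local equilibrium in which Player 1 chooses the two marginals of a product distribution and Player 2 is unrestricted.*

**Proof.** We first record a fact that we will use again:

$(*)$ If $\beta>0$, every local maximum of $\alpha(x+x')+\beta xx'$ on $[0,1]^2$ is $(0,0)$ or $(1,1)$.

Indeed, at a local maximum with $x<x'$, the derivative in $x$ is at most $0$ and the derivative in $x'$ is at least $0$. Yet the first exceeds the second by $\beta(x'-x)$. By symmetry $x=x'$, and the function is strictly convex along the diagonal.

Now let Player 1 choose two bits and Player 2 one bit. Player 1 receives $1$ if all three agree and $0$ otherwise. With marginals $x,x',y$, the payoff is $yxx'+(1-y)(1-x)(1-x')$. By $(*)$, a local equilibrium has $x=x'\in\{0,1\}$. If $x=x'=1$, Player 2 must choose $y=0$, and $(1,1)$ is not a local maximum of $(1-x)(1-x')$. The other case is symmetric. □

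We next show that local equilibria can be recognized efficiently.

**Lemma 2.** *Let $P$ be a multilinear polynomial with $P(0)=0$, on a domain where some variables are nonnegative and the rest are free. Call a monomial of $P$ minimal if no other monomial of $P$ divides it. Then $0$ is a local maximum if and only if every minimal monomial has a negative coefficient and contains no free variable. Consequently, solutions of LOCAL NASH can be checked in polynomial time.*

**Proof.** Setting all variables outside a minimal monomial to zero leaves only that monomial, which proves necessity. For sufficiency, group each other monomial with a minimal one that divides it. Near $0$, each group equals its minimal term times $1+o(1)$, so it is nonpositive.

A player's parameters range over a product of simplices. In each simplex, eliminate one coordinate that is positive at the given point. The change in payoff is then a multilinear polynomial of degree at most $d+1$ in the displacements of the remaining coordinates, and the test applies. □

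Call a pair $(\mu,\nu)$ of mixed strategies *stable* if no action within Hamming distance $d$ of the support of $\mu$ earns more against $\nu$ than $\mu$ does, and likewise for Player 2. The support reduction in the next proof is standard for games of low rank (Stein, Ozdaglar & Parrilo 2008).

**Lemma 3.** *For adequate $k$, every stable pair yields a local equilibrium. The conversion takes polynomial time when the pair is rational and explicitly listed.*

**Proof.** By stability, all actions in a player's support earn the same payoff. If $k>r$, use Carathéodory's theorem to shrink each support to at most $r+1$ actions while preserving $\mathrm E_\mu\phi$ and $\mathrm E_\nu\psi$. If Player 2 has $m\le k$ actions, shrink the support of $\mu$ to at most $m$ actions while preserving the $m-1$ differences $C(\mu,j)-C(\mu,1)$. In both cases the pair remains stable.

Write each strategy as a mixture of $k$ point masses with positive weights, repeating actions if necessary. Expand the payoff of one component around its point mass, as in Lemma 2. The coefficient of a minimal monomial is the gain from changing at most $d$ atomic actions. It is nonzero, so by stability it is negative. Thus no component can exceed the common payoff under a small perturbation, and neither can any weighted average of components. □

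Every Nash equilibrium is stable, so local equilibria exist for every adequate $k$.

## 4 Finding Local Equilibria

The existence argument uses global best responses, which are NP-hard to compute. Apparent best responses turn out to be enough.

**Theorem 4.** *LOCAL NASH is in Ref(PPAD).*

**Proof.** For rational $x,y\in[0,1]^r$, let $a(y)$ be an apparent maximizer of $\phi(a)^T\hat Ry$, and let $b(x)$ be one of $x^T\hat C\psi(b)$. On the grid of mesh $\eta$ in $[0,1]^{2r}$, set
$$\Phi(x,y)=\big(\phi(a(y)),\ \psi(b(x))\big).$$
Extend $\Phi$ affinely over the standard triangulation, and use (B) to find a point $(x,y)$ that it moves by at most $\eta$.

The barycentric coordinates of this point give a distribution $\mu$ on a set $S$ of at most $2r+1$ actions $a(y')$, and similarly a distribution $\nu$ on a set $T$. Each of these $y'$ satisfies $\|y'-\mathrm E_\nu\psi\|_\infty\le2\eta$, and symmetrically for Player 2.

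Let $S^+$ and $T^+$ be the polynomially many actions within distance $d$ of $S$ and $T$. If an action in $S^+$ does better than one of the $a(y')$ against $y'$, output the resulting refutation. Do the same for Player 2. If there is no refutation, then
$$R(a',\nu)\le R(a,\nu)+\epsilon\quad(a\in S,\ a'\in S^+),$$
$$C(\mu,b')\le C(\mu,b)+\epsilon\quad(b\in T,\ b'\in T^+),$$
where $\epsilon=4K\eta$ and $K$ is the sum of the absolute values of the table entries.

Regard these inequalities as a linear program that minimizes $\epsilon\ge0$ over distributions $\mu$ on $S$ and $\nu$ on $T$. It has at most $4r+3$ variables, and its coefficients come from payoffs of the game. By Cramer's rule, its optimum is $0$ or at least $2^{-L}$, where $L$ is polynomial in the size of the game and independent of $\eta$. Choose $\eta$ with $4K\eta<2^{-L}$. Then the optimum is $0$, an optimal solution is stable, and Lemma 3 gives a local equilibrium.

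An oracle that always finds a satisfying assignment when one exists has no refutation. So solutions of polynomial length always exist, and by Lemma 2 the problem is in TFNP. □

## 5 Hardness Against Three Actions

We first show how a component of Player 1's mixture can evaluate a circuit and also measure the opponent's strategy. The use of two alternating copies of a circuit comes from Krentel (1990) and Schäffer and Yannakakis (1991). We add the measurement, and a duplication of variables that removes fractional local maxima.

**Lemma 5.** *Let $\gamma=2^{-g}$, with $g$ in unary. Suppose we are given a circuit that maps $v\in\{0,1\}^m$ to integers $U_1(v),U_2(v),U_3(v)$ and a color $\chi(v)\in\{1,2,3\}$. Suppose we are also given a circuit $\mathrm{Next}(v,y)\in\{0,1\}^m$, where $y\in[0,1)^3$ has $g$-bit coordinates. Write $U_p=\sum_jp_jU_j$.*

*In polynomial time we can construct a factored game in which Player 2 has three actions, Player 1 has binary atomic actions, and the payoffs have degree at most three in those bits, with the following property. For every mixed strategy $p$ of Player 2, each product distribution that locally maximizes Player 1's payoff is a point mass. From its action $a$ one can read strings $v$ and $y$ such that*

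1. *$\|y-p\|_\infty\le2\gamma$;*
2. *$|R(a,p)-U_p(v)|\le\gamma$;*
3. *$U_p(\mathrm{Next}(v,y))\le U_p(v)+\gamma$;*
4. *$C(a,j)=-1$ if $j=\chi(v)$, and $C(a,j)=0$ otherwise.*

**Proof.** Assume that the circuits use AND and NOT gates, that all outputs are gates, and that the color is output as three indicator bits. Take two copies $E^0,E^1$ of the first circuit, with inputs $v^0,v^1$. Take two copies $N^0,N^1$ of Next, where $N^i$ has input $(v^i,y)$. Introduce a binary variable for every gate and every bit of $v^0,v^1,y$, and a switch variable $s$.

A gate with output $w$ has a *penalty*. It is $uu'-2(u+u')w+3w$ for an AND of $u,u'$, and $(u+w-1)^2$ for a NOT of $u$. The penalty is $0$ if the gate is correct and lies in $[1,3]$ otherwise.

For each $i\in\{0,1\}$, list the following terms in order, taking gates in topological order.

- Minus the penalty of each gate of $E^i$.
- The *value term* $\sum_jp_jU_j$, with each $U_j$ written as a linear function of the output bits of $E^i$.
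- For each $j$ and each $l=1,\dots,g$, the term $y_{jl}\big(p_j-\sum_{l'<l}2^{-l'}y_{jl'}-2^{-l}\big)$, where $y_{jl}$ is the $l$th bit of $y_j$.
- Minus the penalty of each gate of $N^i$.
- Minus the squared difference between each bit of $v^{1-i}$ and the corresponding output of $N^i$.
- Minus the penalty of each gate of $E^{1-i}$.

Number the terms $T_{-e},\dots,T_\ell$ so that $T_0$ is the value term. Every other term *owns* the gate or bit for which it was introduced, and that variable occurs in no earlier term. Let $B\ge3$ bound the absolute values of all terms, over all assignments and all $p$. Put
$$\xi=\frac{\gamma}{8B},\qquad\kappa=\frac{\gamma\xi^\ell}{8},\qquad F^i_p=\sum_h\xi^hT_h,\qquad F_p=(1-s)F^0_p+sF^1_p.$$
After reduction by $u^2=u$, the polynomial $F_p$ is multilinear of degree at most three. It is affine in $p$.

*Assignments that no flip improves.* Consider an assignment at which no single flip raises $F_p$ by more than $2\kappa$. Let $i=s$ and $v=v^i$. Flipping the variable owned by $T_h$ changes the later weighted terms by at most $4B\xi^{h+1}=\gamma\xi^h/2$. If the flip raised $T_h$ by $\gamma$ or more, it would raise $F_p$ by at least $\gamma\xi^h/2\ge4\kappa$. So no such flip exists.

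It follows that all gates of $E^i$, $N^i$ and $E^{1-i}$ are correct, and that $v^{1-i}=\mathrm{Next}(v,y)$. It also follows, by induction on $l$, that the partial sums $Y_l=\sum_{l'\le l}2^{-l'}y_{jl'}$ satisfy
$$Y_l-\gamma\le p_j\le Y_l+2^{-l}+\gamma.$$
Indeed, when $y_{jl}=1$, its term gives the lower bound and the upper bound is inherited. When $y_{jl}=0$, the roles are reversed. This proves property 1.

The terms with $h>0$ contribute at most $2B\xi=\gamma/4$ in absolute value. Hence $F_p$ is within $\gamma/4$ of $U_p(v)$. Since $E^{1-i}$ is correct, flipping $s$ gives a value within $\gamma/4$ of $U_p(\mathrm{Next}(v,y))$. That flip gains at most $2\kappa$, which proves property 3.

*The game.* Give Player 1 two atomic actions $u_h,u'_h$ for each variable of $F_p$. With $e_j$ the $j$th unit vector, set
$$R\big((u,u'),j\big)=F_{e_j}\Big(\frac{u+u'}2\Big)-\kappa\sum_h(u_h+u'_h-2u_hu'_h).$$
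This is multilinear, so the same formula gives the expected payoff of a product distribution in terms of its marginals.

Fix $p$ and all marginals except one pair $x,x'$. Up to a constant, the payoff is $\Delta(x+x')/2-\kappa(x+x'-2xx')$, where $\Delta$ is the corresponding partial derivative of $F_p$. By $(*)$, a local maximum has $x=x'\in\{0,1\}$. The first-order conditions give $\Delta\le2\kappa$ at $0$ and $-\Delta\le2\kappa$ at $1$.

Thus every local maximum is a duplicated assignment of the kind analyzed above, and its payoff is $F_p$. This gives properties 1–3. For property 4, set $C=-(1-s)\chi^0_j-s\chi^1_j$, where $\chi^i_j$ is the $j$th color bit of $E^i$, using the first copy of each variable. □

To reduce from Ref(PPAD), we want the components of Player 1's mixture to be the corners of a trichromatic triangle. The difficulty is that all corners must be colored using the *same* witness oracle, while a local change to one component cannot look at the others.

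The equilibrium conditions resolve this. We encode a component's oracle answers in its payoff. All components earn the same amount, so a component that measures $p$ can calculate the answers held by the others.

**Theorem 6.** *LOCAL NASH is complete for Ref(PPAD) under polynomial-time many-one reductions. It remains complete for every fixed $k\ge3$ when Player 2 has three actions, Player 1 has binary atomic actions, and the payoffs have degree at most three in those bits.*

**Proof.** Membership is Theorem 4. Fix an instance of a problem $Q$ in Ref(PPAD). By (A) and (C), we obtain a grid $G$ and a coloring $\chi^W$ computable in polynomial time with $W$. We also obtain a decoder that uses $W$ to turn any trichromatic triangle into a solution of $Q$ or a refutation.

*Transcripts.* For $z\in G$, consider the following computation. It computes the colors of $z$ and its neighbors. If $z$ lies in a trichromatic triangle, it runs the decoder on the first such triangle. If the result is a refutation $(q,w)$, it queries $q$. It remembers answers, so no query is repeated.

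Encode oracle answers by blocks of a fixed length, with the zero block reserved for $\bot$. A *transcript* for $z$ is a sequence of legal answers to the successive queries, padded with zero blocks to a fixed polynomial length $L$. We read it as an integer $c\in[0,2^L)$, with the first answer most significant. Every transcript is the run under some witness oracle, and $0$ is always a transcript.

Suppose $c$ asks a query for which we know a legal answer with a larger block. Substituting that block and zeroing all later blocks gives a larger transcript, which we call an *upgrade* of $c$.

*The circuits.* A *node* is a pair $v=(z,c)$ in which $c$ is a transcript for $z$. Strings that do not encode nodes are read as one fixed node. Let $\chi(v)$ be the color that the run $c$ gives to $z$. With $H=2^{L+2}$ and Euclidean norms, define
$$U(v,y)=c+H\big(2D\langle z,y\rangle-\|z\|^2\big),\qquad U_j(v)=U(v,e_j).$$
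For a mixed strategy $p$, we then have
$$U_p(v)=U(v,p)=c-H\|z-Dp\|^2+H\|Dp\|^2.$$
Choose $\gamma$ with $4HD^2\gamma\le1/10$. If $\|y-p\|_\infty\le2\gamma$, then $|U(v,y)-U_p(v)|\le1/10$ for every node.

Let $\mathrm{Next}(v,y)$ maximize $U(\cdot,y)$ over $v=(z,c)$ and the following *candidates*.

(a) Every node $(z',0)$ with $\|z'-Dy\|_\infty\le2$.

(b) If the run $c$ ends in a refutation $(q,w)$, the node at $z$ obtained by upgrading the answer to $q$ to $w$.

(c) For each $z'$ equal or adjacent to $z$, solve $U((z',c'),y)=U(v,y)$ for a real number $c'$ and round it to the nearest integer. If the result is a transcript for $z'$, include every node at $z$ obtained by upgrading $c$ with that transcript's answer to a common query.

Apply Lemma 5 to these circuits, and consider any local equilibrium of the resulting game.

Each positive-weight component of Player 2 locally maximizes a linear function, so her overall strategy $p$ is a best response. Each positive-weight component of Player 1 is a local maximizer among product distributions, so it yields a node. Call these nodes *active*. Their components earn equal payoffs, since otherwise Player 1 could shift weight. By property 2, any two active nodes satisfy
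$$|U_p(v)-U_p(v')|\le2\gamma.\tag{1}$$
By properties 1 and 3, every candidate $u$ of an active node $v$ satisfies
$$U_p(u)\le U_p(v)+\tfrac15+\gamma<U_p(v)+1.\tag{2}$$
In particular, no candidate of an active node is an upgrade.

*Active nodes are close.* Some grid point is within squared distance $2/3$ of $Dp$, and it gives a candidate of type (a). By (2), each active node $(z,c)$ satisfies $H(\|z-Dp\|^2-2/3)<c+1\le2^L$. Hence
$$\|z-Dp\|<1.\tag{3}$$
Distinct nonadjacent grid points have squared distance at least $6$. So the points of any two active nodes are equal or adjacent.

*Active nodes agree.* Let $v=(z,c)$ and $v'=(z',c')$ be active, and let $y$ be the measurement held with $v$. By (1),
$$|U(v',y)-U(v,y)|\le\tfrac15+2\gamma<\tfrac12.$$
So the rounding in (c) recovers $c'$ exactly. Symmetrically, $v'$ recovers $c$. If the two transcripts answered a common query differently, the one with the smaller block would have an upgrade as a candidate. Therefore all active transcripts are runs under a single witness oracle $W$.

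*All colors occur.* Suppose some color belongs to no active node. By property 4, Player 2 earns $0$ by playing that color and a negative amount by playing an active color. For an active node $(z,c)$ of color $j$, we thus have $p_j=0$. Then (3) gives $z_j=0$, contradicting $z_{\chi^W(z)}>0$.

The active nodes therefore form a trichromatic triangle of $\chi^W$, and each active transcript runs the decoder. The result cannot be a refutation, since (b) would then supply an upgrade. So it is a solution of $Q$, which we read from the transcript. □

The game does not depend on $k$. Allowing any polynomial number of components therefore leaves the problem complete.

## 6 Nesting Local Search and Fixed Points

We now compare Ref(PPAD) with combinations of the classical classes. The following is the construction of Ghentiyala and Li (2025), with adaptive calls allowed.

**Definition.** A *solver* for a TFNP problem $Q$ is a function that assigns a solution to each instance. Let $A$ be one of PLS, PPAD, PPA and PPP. The class $A^Q$ consists of the TFNP problems that can be solved in polynomial time using a solver for $Q$ and a solver for instances of $A$ whose circuits have gates for the first solver. The algorithm must be correct for all choices of solvers.

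A *tower* of height $0$ is polynomial time. A problem is in the tower of *type* $(A_1,\dots,A_h)$ if it is in $A_h^Q$ for some $Q$ in the tower of type $(A_1,\dots,A_{h-1})$.

For example, a tower of height two can find a fixed point of a map whose every evaluation requires a local search.

**Theorem 7.** *If $Q$ is in Ref(PPAD), then $\mathrm{PPAD}^Q$ and $\mathrm{PLS}^Q$ are contained in Ref(PPAD). Hence every problem in a finite tower of PLS and PPAD reduces to LOCAL NASH.*

**Proof.** By (A), assume that the algorithm makes one call to PPAD or PLS. Whenever the algorithm for $Q$ produces a refutation below, we output it and stop.

For $\mathrm{PPAD}^Q$, answer each $Q$-query $x$ by applying $W$ to the circuit that checks solutions of $x$. Use a default string if the answer is $\bot$. Run the algorithm, and verify the END-OF-LINE solution that it receives. List the $Q$-queries made in the run and in this verification.

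If $W$ answered $\bot$ to one of them, solve that instance with the algorithm for $Q$. Its solution refutes $W$. Otherwise the listed answers extend to a true solver for $Q$. The same run is legitimate under that solver, so its output is correct.

For $\mathrm{PLS}^Q$, we need $u$ with $f(g(u))\le f(u)$, where $f$ and $g$ have $Q$-gates. A *state* is a point $u$ together with a consistent list of correct answers to the $Q$-queries made in constructing the instance and evaluating $f(u)$. Obtain one state using the algorithm for $Q$, and then find an apparent maximizer of $f$ among states. Extend its list, again using the algorithm for $Q$, to evaluate $f(g(u))$.

If $f(g(u))>f(u)$, we have a better state and hence a refutation. Otherwise, continue in the same way to compute the output. The final list extends to a solver under which $u$ is a local optimum, so the output is correct. □

## 7 No Finite Nesting Suffices for Black Boxes

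In the black-box model, the input has $\mathrm{poly}(n)$ bits and efficient computations are decision trees of depth $\mathrm{polylog}(n)$. An *$A$-instance of complexity $t$* is an instance of the standard complete problem for $A$, of size at most $2^t$, whose entries are functions of the input. Each entry can be computed, and each proposed solution checked, by a decision tree of depth $t$.

A tower of type $(A_1,\dots,A_h)$ unfolds into $h$ families of instances, for some $t=\mathrm{polylog}(n)$. The $i$th family has at most $2^t$ $A_i$-instances of complexity $t$, whose trees may also ask for the solutions assigned to instances in earlier families. A final tree of the same kind produces the output. It must be correct for every valid assignment of solutions. Our lower bound applies to all systems of this form.

**Theorem 8.** *In the black-box model, for every type $(A_1,\dots,A_h)$ over PLS, PPAD, PPA and PPP, some problem lies outside the tower of that type but inside a tower of height $h+1$ over PLS and PPAD. Consequently, no such tower contains Ref(PPAD).*

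We use two problems on *tables*. A table is an ordered set of cells, each blank or holding pointers to its *targets*. The first cell, the *source*, is never blank.

- In ITER, a nonblank cell points to one later cell. It *solves* the table if that cell is blank. This problem is complete for PLS.
- In LINE, a nonblank cell has a successor and, unless it is the source, a predecessor. It solves the table if one of these pointers is not returned by the opposite pointer of its target. This problem is complete for PPAD.

Call $(X,A)$ a *hard pair* if it is (LINE, PLS), (ITER, PPA) or (ITER, PPP). The following lower bounds are due to Morioka (2001), Buresh-Oppenheim and Morioka (2004), and Göös et al. (2022), respectively.

**(D)** For a hard pair $(X,A)$, any $t=\mathrm{polylog}(n)$ and all large $n$, there is no decision-tree reduction of complexity $t$ from $X$ on $n$ cells to $A$.

It follows that every $A$-instance of polylogarithmic complexity over such tables has, on some table, a solution whose check reads no solving cell. Otherwise, testing the cells read by the check would give a reduction.

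Let $B$ be a problem with $M$ input bits. The problem $B[X]$ hides each bit behind an instance of $X$. Its input consists of $X$-tables $I_1,\dots,I_M$, together with one *label* bit for each cell. The cells of each table are $[n]\times[n^2]\times[\Lambda]$ in lexicographic order, where
$$\Lambda=n^{11}(4Mn^2)^3.$$
A solution consists of a solution of $B$ and, for each bit $z$ read in checking it, one solving cell of $I_z$. The label of that cell is used as the value of bit $z$.

The next lemma removes the lowest level of a tower, much as a switching lemma removes the lowest level of a circuit (Håstad 1986). Its second step uses the second-moment method for spread distributions (Mossel et al. 2022).

**Lemma 9.** *Let $(X,A)$ be a hard pair, let $M\le\mathrm{poly}(n)$ and $t\le\mathrm{polylog}(n)$, and let $n$ be large. Consider at most $2^t$ $A$-instances of complexity $t$ over the input of $B[X]$. There are tables $I_1,\dots,I_M$ with the following property. For $y\in\{0,1\}^M$, label the solving cells of $I_z$ by $y_z$ and all other cells by $0$. Then each of the instances is solved by a decision tree of depth $O(t)$ over $y$.*

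**Proof.** Replace each reading of a label by reading the cell and its targets, followed by $y_z$ only if the cell solves $I_z$. After tripling $t$, every check reads at most $t$ cells. A *certificate* is a proposed solution together with an accepting path of its check.

We choose the tables at random and show that one fixed instance fails to have a shallow tree with probability at most $2^{-t-1}$.

*Step 1: the random tables.* We first *stretch* an $X$-table $x$ with $n$ cells into a table on the *sites* $[n]\times[n^2]$. Cell $u$ becomes the *wire* $(u,1),\dots,(u,n^2)$. The wire is blank if $u$ is blank. Otherwise its consecutive sites are joined by pointers. Wires are connected by *links* as follows.

- In ITER, if $u$ points to $v$, then $(u,n^2)$ points to $(v,un)$.
- In LINE, the sites $(u,n^2)$ and $(v,1)$ are joined if $v$ is the successor of $u$ and $u$ is the predecessor of $v$. A pointer left without a partner points to its own site.

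Each site is computed by at most three queries to $x$. Every solving site lies in the wire of a solving cell of $x$. No link enters wire $1$, and link endpoints on the same wire are at least $n$ apart.

A *shape* is a set of fewer than $n$ sites that avoids the source and is connected by the pointers of some stretched table. It records the contents of those sites whose targets all lie in the set, and records the others as blank. A shape contains at most one link, so it is specified by at most two intervals and $O(1)$ further bits. There are thus $O(n^8)\le n^9$ shapes.

A *piece* $P$ is a shape with a *name* in $[\Lambda]$ for each of its $|P|$ sites. It occupies the cells (site, name), and its pointers are named accordingly.

For each $z$, make the following independent choices.

- Give the sites of wire $1$ uniformly random names, except that the source has name $1$. Join the resulting cells consecutively and leave the last one blank. This is the *stem*. Divide it into $n$ *blocks* of $n$ consecutive cells.
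- Choose $n$ *layers*. Each layer contains each piece $P$ independently with probability $\lambda_P=n\Lambda^{-|P|}$.

A cell of $I_z$ takes its contents from the stem if it lies there, and otherwise from the first chosen piece containing it, in a fixed order. All other cells are blank. A given cell lies in a piece of a given layer with probability at most $\alpha=n^{10}/\Lambda$.

Let $I_z^j$ be the table built in the same way from blocks $1,\dots,j$ and layer $j$ only. Given $O\subseteq[M]$ and values $y_O$, a *$j$-certificate* is a certificate such that:

- for $z\in O$, it agrees with $I_z$ and $y_z$;
- for $z\notin O$, it agrees with $I^j_z$, and reads neither $y_z$ nor the last cell of block $j$.

*Step 2: certificates are likely.* Fix $O$, $y_O$ and $j$. Condition on all choices for the tables in $O$, and on all layers and blocks numbered below $j$. We claim that a $j$-certificate exists with probability at least $1/2$.

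Let $g$ give a name to every site of every table outside $O$. It agrees with the stems at the source and on blocks below $j$, and is uniformly random elsewhere. Put the same stretched table $x$, named by $g$, in place of every table outside $O$, with all remaining cells blank. Set the bits of $y$ outside $O$ to zero.

This gives an $A$-instance over $x$ of complexity $O(t)$. By (D), for some $x$ it has a certificate $T(g)$ that reads no solving cell outside $O$. Hence $T(g)$ reads no bit of $y$ outside $O$.

In each table outside $O$, the *core* consists of the sites of the nonblank cells read by $T(g)$, together with their targets. The cores have at most $3t$ sites in total. By averaging, we can fix a non-source site $\sigma$ in block $j$ that lies in some core with probability at most $3t/(n-1)$. Call $g$ *clean* if $\sigma$ lies in no core.

For clean $g$, each connected component of a core either lies in wire $1$ before $\sigma$, or avoids $\sigma$ and all earlier sites. Components of the second kind define pieces. Let $S(g)$ be the set of these pieces, each tagged with its table, so $|S(g)|\le t$. Put $S(g)=\emptyset$ when $g$ is not clean.

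Now let $g$ use the true stem names before $\sigma$, and independent names at all other sites. This does not change its distribution. Say that $g$ *succeeds* if:

- $g$ is clean;
- every piece of $S(g)$ is chosen in layer $j$ of its table;
- outside $O$, no cell read by $T(g)$ lies in another chosen piece of layer $j$, or in the true stem from $\sigma$ to the end of block $j$.

If $g$ succeeds, then $T(g)$ is a $j$-certificate. Its nonblank cells are supplied by the stem before $\sigma$ and by $S(g)$, nothing overwrites them, and its blank cells stay blank.

Write $\lambda_S=\prod_{P\in S}\lambda_P$, and define
$$Z=\mathrm E_g\big[\mathbf 1\{g\text{ succeeds}\}/\lambda_{S(g)}\big],$$
where the expectation is over the independent names of $g$. Given $g$, the third condition is independent of the second and fails with probability at most $2t\alpha$. Hence
$$\mathrm EZ\ge\Big(1-\frac{3t}{n-1}\Big)(1-2t\alpha)=1-o(1).$$

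Let $g'$ be a second naming, independent of $g$ given the stems. For $S\subseteq S(g)$, the pieces of $S$ occupy disjoint sites within each table, and $g'$ is uniform at those sites. Thus
$$\Pr{}_{g'}[S\subseteq S(g')]\le\prod_{P\in S}\Lambda^{-|P|}=n^{-|S|}\lambda_S.$$
It follows that
$$\mathrm EZ^2\le\mathrm E\big[1/\lambda_{S(g)\cap S(g')}\big]\le\mathrm E\sum_{S\subseteq S(g)}n^{-|S|}\le(1+1/n)^t=1+o(1).$$
So $\Pr[Z>0]\ge(\mathrm EZ)^2/\mathrm EZ^2\ge1/2$, which proves the claim.

*Step 3: the decision tree.* Start with $O=\emptyset$, and run rounds $j=1,\dots,n$. If there is no $j$-certificate, the round is a *miss*. Otherwise, let $T_j$ be the first one in a fixed order. If $T_j$ agrees with the actual tables, output its solution, which is correct.

If it does not agree, then in some table $z\notin O$ it reads a cell belonging to a layer $i\ne j$ or to a block $i>j$. We call this a *collision*. Query $y_z$, add $z$ to $O$, and record $(j,z,i,y_z)$.

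For fixed tables, this is a decision tree over $y$ that makes one query per collision. Let $e=t+2$. The tree fails if, for some $y$, it reaches $e$ collisions or completes all rounds without an output. The list of records is its *history*. There are at most $(2Mn^2)^e$ histories of length $e$, and at most that many shorter ones. A history determines the set $O_j$ and the known bits at the start of every round $j$.

First fix a history of length less than $e$ for a run with no output. It requires at least $n-e$ misses. The misses before round $j$ depend only on choices on which Step 2 conditions. So this history has probability at most $2^{-(n-e)}$.

Now fix a history of length $e$, with records $(j,z_j,i_j,y_{z_j})$. On its collision rounds, join $j$ to $i_j$ whenever $i_j$ is also a collision round. This graph has no loops, and each subgraph has at most as many edges as vertices, so it is 3-colorable. Hence there is a set $J$ of at least $e/3$ collision rounds such that $i_j\notin J$ for every $j\in J$.

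For $j\in J$, let $\Omega_j$ consist of layer $i_j$ of table $z_j$, together with block $i_j$ of that table if $i_j>j$. Let $\mathcal E_j$ be the event that $T_j$ exists and reads a cell of $\Omega_j$.

For $j'\in J$ with $j'\le j$, the certificate $T_{j'}$ depends only on the tables in $O_{j'}$, on layer $j'$, and on blocks up to $j'$. None of these includes $\Omega_j$. Also $z_{j'}\ne z_j$ when $j'<j$. So $\Omega_j$ is independent of $T_j$ and the earlier events $\mathcal E_{j'}$ taken together. Given those events, $\mathcal E_j$ has probability at most
$$2t\alpha\le n\alpha=(4Mn^2)^{-3}.$$
The history therefore has probability at most $(4Mn^2)^{-e}$.

Summing over histories, the tree fails with probability at most
$$(2Mn^2)^e\big(2^{e-n}+(4Mn^2)^{-e}\big)\le2^{1-e}=2^{-t-1}$$
for large $n$. A union bound over the at most $2^t$ instances completes the proof. □

**Proof of Theorem 8.** Since PPAD is contained in PPA, we may assume that no $A_i$ is PPAD. Choose $X_i$ so that $(X_i,A_i)$ is a hard pair, and let
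$$B=\mathrm{ITER}[X_h][X_{h-1}]\cdots[X_1],$$
where the initial ITER table has $n$ cells. For fixed $h$, the input has $\mathrm{poly}(n)$ bits.

Let $Q_1$ ask for a solving cell of a specified $X_1$-table and its label. Let $Q_{i+1}$ ask the same for an $X_{i+1}$-table, together with solutions of $Q_i$ for the bits used. Then $Q_{i+1}$ lies in $\mathrm{PLS}^{Q_i}$ or $\mathrm{PPAD}^{Q_i}$. Different tables use disjoint bits, so their solutions never conflict. Finally, $B\in\mathrm{PLS}^{Q_h}$. Thus $B$ lies in a tower of height $h+1$. It also lies in Ref(PPAD), because the proof of Theorem 7 applies to circuits that query the input.

Suppose a tower of type $(A_1,\dots,A_h)$ solves $B$. Apply Lemma 9 to its lowest family, and replace each request to that family by the resulting decision tree. Every solving cell of $I_z$ has label $y_z$. We therefore obtain a tower of type $(A_2,\dots,A_h)$, still of polylogarithmic complexity, that solves $\mathrm{ITER}[X_h]\cdots[X_2]$ on input $y$.

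After $h$ such steps, a decision tree of polylogarithmic depth solves ITER. This contradicts (D). □

We close by stating the lower bound directly for games.

**Corollary 10.** *Let Player 1 choose $m$ bits and Player 2 one of three actions, with payoffs of $\mathrm{poly}(m)$ bits available only through queries. Consider the problem of finding a distribution $\mu$ on at most three actions and a best response $p$ to it, such that no action within one bit flip of the support of $\mu$ earns more against $p$ than $\mu$ does. A solution always exists and can be checked with $O(m)$ queries. No finite tower of PLS, PPAD, PPA and PPP of complexity $\mathrm{poly}(m)$ finds one.*

**Proof.** Existence follows from Nash's theorem and the support reduction in Lemma 3. Checking requires only the payoffs of the support and its neighbors.

Apply the reduction of Theorem 6 to any problem in black-box Ref(PPAD). In Lemma 5, give a gate that queries the input the penalty $1$ when it is incorrect and $0$ otherwise. Omit the duplication of variables, so that $R(\cdot,j)=F_{e_j}$. Each payoff is then computed by polylogarithmically many input queries.

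In a solution $(\mu,p)$, all support actions earn the same payoff, no flip improves any of them, and $p$ is a best response. These are the only properties of an equilibrium that the analysis uses. A tower for this problem would therefore solve every problem in black-box Ref(PPAD), contrary to Theorem 8. □

## References

Bernasconi M. and Castiglioni M. (2026). The complexity of min-max optimization with product constraints. arXiv:2602.04665.

Buresh-Oppenheim J. and Morioka T. (2004). Relativized NP search problems and propositional proof systems. In *Proceedings of the 19th IEEE Conference on Computational Complexity*, pages 54–67.

Buss S.R. and Johnson A.S. (2012). Propositional proofs and reductions between NP search problems. *Annals of Pure and Applied Logic*, 163(9).

Buss S.R. and Krajíček J. (1994). An application of Boolean complexity to separation problems in bounded arithmetic. *Proceedings of the London Mathematical Society*, 69(1).

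Chen X. and Deng X. (2009). On the complexity of 2D discrete fixed point problem. *Theoretical Computer Science*, 410(44).

Chen X., Deng X., and Teng S.-H. (2009). Settling the complexity of computing two-player Nash equilibria. *Journal of the ACM*, 56(3).

Daskalakis C., Goldberg P.W., and Papadimitriou C.H. (2009). The complexity of computing a Nash equilibrium. *SIAM Journal on Computing*, 39(1).

Daskalakis C., Skoulakis S., and Zampetakis M. (2021). The complexity of constrained min-max optimization. In *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Ghentiyala S. and Li Z. (2025). Hierarchies within TFNP: building blocks and collapses. arXiv:2507.21550.

Göös M., Hollender A., Jain S., Maystre G., Pires W., Robere R., and Tao R. (2022). Separations in proof complexity and TFNP. arXiv:2205.02168.

Håstad J. (1986). Almost optimal lower bounds for small depth circuits. In *Proceedings of the 18th ACM Symposium on Theory of Computing*.

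Johnson D.S., Papadimitriou C.H., and Yannakakis M. (1988). How easy is local search? *Journal of Computer and System Sciences*, 37(1).

Kearns M., Mansour Y., Ng A.Y., and Singh S. (n.d.). Game theory with restricted strategies. Draft manuscript.

Kiselev F. (2026). Randomized separations in black-box TFNP. arXiv:2606.04697.

Kołodziejczyk L.A. and Thapen N. (2022). Approximate counting and NP search problems. *Journal of Mathematical Logic*, 22(3).

Kontogiannis A., Panageas I., and Pollatos V. (2026). The computational complexity of avoiding strict saddle points in constrained optimization. arXiv:2604.02285.

Krentel M.W. (1990). On finding and verifying locally optimal solutions. *SIAM Journal on Computing*, 19(4).

Morioka T. (2001). *Classification of Search Problems and Their Definability in Bounded Arithmetic*. Master's thesis, University of Toronto.

Mossel E., Niles-Weed J., Sun N., and Zadik I. (2022). A second moment proof of the spread lemma. arXiv:2209.11347.

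Papadimitriou C.H. (1994). On the complexity of the parity argument and other inefficient proofs of existence. *Journal of Computer and System Sciences*, 48(3).

Pudlák P. and Thapen N. (2012). Alternating minima and maxima, Nash equilibria and bounded arithmetic. *Annals of Pure and Applied Logic*, 163(5).

Schäffer A.A. and Yannakakis M. (1991). Simple local search problems that are hard to solve. *SIAM Journal on Computing*, 20(1).

Stein N.D., Ozdaglar A., and Parrilo P.A. (2008). Separable and low-rank continuous games. *International Journal of Game Theory*, 37(4).

Thapen N. (2024). How to fit large complexity classes into TFNP. arXiv:2412.09984.
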